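# Sharp Storage Thresholds for Multi-Objective One-Shot Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective one-shot pruning stores a few sparse models and answers each user preference by merging and re-pruning them. We ask how much must be stored to be near-optimal for every preference over $m$ tasks. We study one layer with quadratic losses whose matrices lie between $I$ and $\kappa I$. Each preference must receive a model with at most $\beta k$ weights whose loss is within a factor $C>1$ of the best $k$-sparse model. Let $s=\sqrt{\beta(C-1)}+\sqrt{C(\beta-1)}$. For fixed $\kappa,C,\beta$ and large $k$, the worst-case number of stored models is at most polynomial in $m$ if $\kappa<1+s^2$, and exponential if $\kappa>1+s^2$. If we count only the weight positions that some preference uses, a polynomial multiple of $k$ suffices whenever $\kappa<(\sqrt C+s)^2$. This second threshold is sharp for $\beta=1$ and for $\beta\ge\min\{2,C\}$. In particular, at the exact budget, merging and re-pruning subexponentially many models has asymptotically the same worst-case ratio as magnitude pruning. The lower bounds are unconditional, and the upper bounds are existence results.

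## 1 Introduction

Large Language Models (LLMs) are costly to deploy, and one-shot pruning [1, 2, 3] lowers this cost without retraining. The pruned model depends on the calibration data, so users who value text, code and mathematics differently are best served by different sparse models.

Storing one model per preference is impractical. Chen et al. [4] therefore proposed Multi-Objective One-Shot Pruning (MOSP), which stores $m+1$ sparse models and a core support for $m$ tasks. Given a preference, it merges the stored models and re-prunes the result. All of its outputs thus come from a small linear space and use a fixed collection of weight positions.

This design raises a basic question: **how many models, or how many weights, must be kept so that every preference can be served?** General results on multi-objective optimization give bounds exponential in $m$, while MOSP uses linear storage. We show that the answer is governed by explicit thresholds relating the conditioning of the tasks, the tolerated loss and the tolerated excess of weights.

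Our contributions are the following.

- We determine the threshold between polynomially and exponentially many stored models. Below it, selecting a finished model suffices. Above it, merging and re-pruning needs exponentially many models, even if the retained weights are refitted optimally.
- We find three regimes for the number of stored weights per unit of budget: bounded, polynomial and exponential in $m$. The first transition is located for all $\beta\ge1$, and the second for $\beta=1$ and $\beta\ge\min\{2,C\}$.
- We obtain the exact slack needed for polynomial storage at every ratio $C>1$ and large $k$. It is $\beta=\kappa$ for models and $\beta=1+(\sqrt\kappa-1)^2$ for weights.

## 2 Background

### 2.1 One-Shot Pruning

Layer-wise methods [1, 3] replace a dense matrix $\widehat W$ by a sparse $W$ with small damped reconstruction error
$$\|X(W-\widehat W)\|_F^2+\gamma\|W-\widehat W\|_F^2 .$$
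MOSP [4] has one activation matrix $X^{(j)}$ per task. At inference it forms a linear combination of its stored models, keeps the core support, and fills the remaining budget with the entries of largest magnitude. Its theorem concerns convergence of the solver and does not bound the loss of these merged models.

### 2.2 Portfolios in Multi-Objective Optimization

Approximate Pareto sets [5] represent all trade-offs by finitely many solutions. Gupta, Moondra and Singh [6] study *portfolios*, which contain a near-optimal solution for every weighted sum of $m$ objectives and may relax a constraint. Their size bound is exponential in $m$, and they show that this is unavoidable without further structure. Kim et al. [7] construct portfolios of aligned LLMs. Their bound is also exponential, and becomes polynomial when preferences concentrate on a fixed number of objectives. These are the closest results to ours. Our polynomial bounds exploit the structure of pruning and hold for all preferences. Our lower bounds also cover models assembled at inference time.

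### 2.3 Sparsity Slack and Conditioning

For a single objective, $O(\kappa k)$ weights suffice to match the best $k$-sparse loss in polynomial time, up to a small additive error [8]. Lin, Mirrokni and Woodruff [9] show that the exponent of $\kappa$ cannot be lowered under a Small-Set Expansion hypothesis. Their instances, like ours, combine a flat dense solution with a planted set. Their barrier is computational. Ours concerns storage, appears only with many tasks, and needs no complexity assumption.

## 3 Storage for Multi-Objective Pruning

Write the layer as a vector $\hat w\in\mathbb R^n$, and let $\|x\|_H^2=x^\top Hx$. An *instance* consists of $\hat w$, a budget $k\ge1$, and $m\ge2$ symmetric matrices with
$$I\preceq H_j\preceq\kappa I .$$
After division by $\gamma$, the losses of Section 2.1 are $\|w-\hat w\|_{H_j}^2$, with $\kappa=1+\max_j\|X^{(j)}\|_2^2/\gamma$. Conversely, every instance arises from a layer with one output, $\gamma=1$ and $X^{(j)}=(H_j-I)^{1/2}$.

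A *preference* is a probability vector $\lambda\in\mathbb R^m$. Put
$$H_\lambda=\sum_j\lambda_jH_j,\qquad f_\lambda(w)=\|w-\hat w\|_{H_\lambda}^2,\qquad \mathrm{OPT}(\lambda)=\min_{\|w\|_0\le k}f_\lambda(w).$$
Fix a ratio $C>1$ and a slack $\beta\ge1$. A model $v$ **serves** $\lambda$ if
$$\|v\|_0\le\beta k\quad\text{and}\quad f_\lambda(v)\le C\,\mathrm{OPT}(\lambda).$$

We compare three forms of storage.

- A **menu** is a set of models such that every preference is served by one of them.
- A **merge library** of size $r$ consists of $r$ vectors, possibly dense, and a core support. For each preference one chooses any linear combination of the vectors. The mask consists of the core and any number of the largest remaining entries in magnitude, with ties broken by index. Some model supported on this mask must serve the preference.
- A **pool** is a set $U\subseteq[n]$ such that every preference is served by a model supported in $U$.

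A menu of size $r$ is a merge library of size $r$, and its supports form a pool of size at most $\beta rk$. The inference rule of MOSP is a merging rule of this kind, with $r=m+1$ and $\beta=1$.

Implied constants, and the constant $k_0$ below, depend only on $\kappa$, $C$ and $\beta$.

### 3.1 Two Straightforward Approaches

**Approach 1: Magnitude Pruning.** Let $\tau$ be the sum of squares of all but the $k$ largest-magnitude entries of $\hat w$. Keeping those $k$ entries has loss at most $\kappa\tau$, so
$$\tau\le\mathrm{OPT}(\lambda)\le\kappa\tau .\tag{1}$$

*Limitation.* This single model guarantees only the ratio $\kappa$.

**Approach 2: A Grid of Preferences.** If $\|\lambda-\lambda'\|_1\le\varepsilon$, then $H_\lambda\preceq(1+\kappa\varepsilon)H_{\lambda'}$, and symmetrically. Moving from $\lambda'$ to $\lambda$ therefore multiplies the ratio of any model by at most $(1+\kappa\varepsilon)^2$. The optimal models for an $\varepsilon$-net of at most $(3/\varepsilon)^m$ preferences form a menu when $\varepsilon$ is small.

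*Limitation.* This stores $2^{O(m)}$ models and $2^{O(m)}k$ weights.

### 3.2 Main Results

Let $s=\sqrt{\beta(C-1)}+\sqrt{C(\beta-1)}$, and define
$$\kappa_0=\big(\sqrt C+\sqrt{C-1}\big)^2,\qquad \kappa_1=1+s^2,\qquad \kappa_2=\big(\sqrt C+s\big)^2 .$$
The upper bounds below are proved in Appendix B and the lower bounds in Appendix C.

#### 3.2.1 Stored Models

**Theorem 1.** *Fix $\kappa\ge1$, $C>1$ and $\beta\ge1$.*

*(a) If $\kappa<\kappa_1$, every instance with $k\ge k_0$ has a menu of size $m^{O(1)}$.*

*(b) If $\kappa>\kappa_1$, then for all large $m$ there is an instance with $k,n=2^{\Theta(m)}$ in which every merge library has size $2^{\Omega(m)}$.*

Selection and merging therefore have the same threshold.

#### 3.2.2 Stored Weights

**Theorem 2.** *Fix $\kappa\ge1$, $C>1$ and $\beta\ge1$.*

*(a) If $\kappa<\kappa_0$, then in every instance the $O(k)$ largest-magnitude positions of $\hat w$ form a pool.*

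*(b) If $\kappa>\kappa_0$, then for all $m$ and $k$ there is an instance in which every pool has size $\Omega(mk)$.*

*(c) If $\kappa<\kappa_2$, every instance with $k\ge k_0$ has a pool of size $m^{O(1)}k$.*

*(d) Suppose that $\beta=1$ or $\beta\ge\min\{2,C\}$. If $\kappa>\kappa_2$, then for all large $m$ there is an instance with $k,n=2^{\Theta(m)}$ in which every pool has size $2^{\Omega(m)}k$.*

Approach 2 matches both exponential bounds up to the constant in the exponent.

#### 3.2.3 Overview of the Proofs

The polynomial constructions repeat two stages.

**Stage 1: Decorrelation.** We find a distribution of nearly maximal entropy on the unserved grid preferences, under which sampling a task from $\lambda$ barely changes the mean optimal model. This is a form of the pinning argument of [10, 11]. A task carries only $\log m$ units of information, which is the source of the polynomial bound.

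**Stage 2: Rounding.** We shrink the mean model and sparsify it by sampling, in the manner of Maurey's method [12]. The sampling error is charged to the variance of the optimal models, which is already part of their loss. For pools, we also reuse the part of each optimal model that lies on frequently used positions.

The exponential lower bounds plant one random mask for each of exponentially many groups of tasks. A sign-pattern count, as in [13], shows that a small library cannot correlate with all of them. For pools, each group also receives a private block of weights.

## 4 Consequences

### 4.1 Exact Budget

Let $\beta=1$, as in [4]. Then $\kappa_1=C$. Magnitude pruning achieves ratio $\kappa$ with one model, and any fixed smaller ratio requires exponentially many merged models in the worst case. No choice of solver, core support or merging coefficients avoids this.

For pools, $\kappa_0=\kappa_2$, so there is no intermediate polynomial regime. The critical ratio is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. Above it, $O(k)$ positions chosen without calibration data suffice for any number of tasks. Below it, the worst case needs $2^{\Theta(m)}k$ positions.

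### 4.2 Near-Optimal Loss

As $C$ decreases to $1$, the thresholds $\kappa_1$ and $\kappa_2$ decrease strictly to $\beta$ and $(1+\sqrt{\beta-1})^2$. The side condition of Theorem 2(d) holds once $C$ is close to $1$. This gives the following.

**Corollary 3.** *Fix $\kappa,\beta\ge1$, and for each $C$ consider all instances with $k$ sufficiently large. Merge libraries of size $m^{O(1)}$ exist for every fixed $C>1$ if and only if $\beta\ge\kappa$. Pools of size $m^{O(1)}k$ exist for every fixed $C>1$ if and only if $\beta\ge1+(\sqrt\kappa-1)^2$.*

### 4.3 Effect of the Merging Rule

We always have $\kappa_1<\kappa_2$ (see Table 1). Between these values, a pool of polynomial size contains a good model for every preference, but linear merging and magnitude re-pruning may need exponentially many models to produce suitable masks.

Table 1: Thresholds on $\kappa$, rounded to two decimals.

| $C$ | $\beta$ | Bounded pools ($\kappa_0$) | Polynomial libraries ($\kappa_1$) | Polynomial pools ($\kappa_2$) |
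|---|---|---|---|---|
| 1.1 | 1 | 1.86 | 1.10 | 1.86 |
| 1.1 | 2 | 1.86 | 3.24 | 6.48 |
| 2 | 1 | 5.83 | 2.00 | 5.83 |
| 2 | 2 | 5.83 | 9.00 | 18.00 |
| 2 | 4 | 5.83 | 20.80 | 34.38 |

## 5 Conclusion

We determined when polynomially many stored models can serve all preferences for a pruned layer. We did the same for stored weights when $\beta=1$ or $\beta\ge\min\{2,C\}$. In both cases a constant sparsity slack, given by an explicit formula, removes the exponential dependence on the number of tasks.

*Limitations.* The pool threshold for $1<\beta<\min\{2,C\}$ remains open, and we do not claim that it equals $\kappa_2$ there. We do not determine the polynomial degrees or the behavior exactly at the thresholds. The polynomial constructions use exact minimizers on an exponential grid and are not efficient algorithms. The results are worst-case asymptotics for unstructured pruning of one layer, and the pool lower bounds use $k$ much smaller than $n$. They do not conflict with the experiments of [4] on two to four tasks.

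## A Elementary Facts

If $I\preceq H\preceq\kappa I$, then $H+\kappa H^{-1}\preceq(1+\kappa)I$, as in the usual proof of the Kantorovich inequality. Also $2\sqrt{C\kappa}\langle x,y\rangle\le C\|y\|_H^2+\kappa\|x\|_{H^{-1}}^2$. Together these give
$$\|x\|_H^2\le C\|y\|_H^2+(1+\kappa)\|x\|^2-2\sqrt{C\kappa}\,\langle x,y\rangle .\tag{2}$$

For $\theta,\omega>0$,
$$\min_{y\in\mathbb R}\Big[\frac{(y-y_0)^2}{\theta}+\frac{y^2}{\omega}\Big]=\frac{y_0^2}{\theta+\omega}.\tag{3}$$

For $0<p<1/\beta$, the Cauchy–Schwarz inequality gives
$$h(p):=\frac1p\Big(\frac{C(1-p)}{1-\beta p}-1\Big)=\frac{\beta(C-1)}{\beta p}+\frac{C(\beta-1)}{1-\beta p}\ge s^2 .\tag{4}$$
If $\beta>1$, equality holds when $1-\beta p=d_*:=\sqrt{C(\beta-1)}/s$. If $\beta=1$, then $h(p)\to s^2$ as $p\to1$.

## B Proofs of the Upper Bounds

If $\tau=0$, then $\hat w$ itself serves every preference. Otherwise, scale $\hat w$ so that $\tau=1$. For each $\lambda$, fix an optimal $k$-sparse model $w=w(\lambda)$ with support $S=S(\lambda)$. By (1), $\|w-\hat w\|^2\le\kappa$.

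*Proof of Theorem 2(a).* The hypothesis is equivalent to $2\sqrt{C\kappa}>1+\kappa$. Let $U$ hold the $k+\lceil k/\varepsilon\rceil$ largest-magnitude positions of $\hat w$, or all positions if there are fewer. Then $\hat w_i^2\le\varepsilon/k$ outside $U$.

Let $v$ be the restriction of $w$ to $U$, and put $z=w-v$. On the support of $z$, the vector $\hat w$ has norm at most $\sqrt\varepsilon$. Hence $\|z\|\le\sqrt\kappa+\sqrt\varepsilon$ and $|\langle\hat w,z\rangle|=O(\sqrt\varepsilon)$.

Apply (2) with $x=v-\hat w$ and $y=w-\hat w$. Here $\langle x,y\rangle=\|x\|^2-\langle\hat w,z\rangle$, and $\|x\|^2\ge1$ because $v$ is $k$-sparse. Thus
$$f_\lambda(v)\le C\,\mathrm{OPT}(\lambda)-\big(2\sqrt{C\kappa}-1-\kappa\big)+O(\sqrt\varepsilon),$$
and a small constant $\varepsilon$ suffices. $\square$

The polynomial bounds rest on two lemmas, proved in Sections B.1 and B.2. Put $Z(\lambda)=(w-\hat w,\ \mathbf 1_S/\sqrt k)$, so that $\|Z\|^2\le\kappa+1$.

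**Lemma 1.** *For every nonempty finite set $\Lambda$ of preferences and every $0<\delta\le1/2$, there is a distribution $\nu$ on $\Lambda$ with the following properties.*

*(i) If $\lambda\sim\nu$ and $Y$ is any jointly distributed variable with at most $m$ values, then $\mathbb E\|\mathbb E[Z\mid Y]-\mathbb EZ\|^2\le\delta^2$.*

*(ii) If $\Lambda'\subseteq\Lambda$ and $\nu(\Lambda')\ge\pi>0$, then $|\Lambda'|\ge|\Lambda|\,\big(2m^{(\kappa+1)/\delta^2}\big)^{-1/\pi}$.*

**Lemma 2.** *Let $C,\beta>1$, let $\kappa$ equal $\kappa_1$ or $\kappa_2$, and let $\lambda\sim\nu$ as in Lemma 1. There is a random model $v$ with*
$$\mathbb Ef_\lambda(v)\le C\,\mathbb E\,\mathrm{OPT}(\lambda)+O(\delta),\qquad \mathbb E(\|v\|_0-\beta k)_+=O(\delta k+\sqrt k).$$
*If $\kappa=\kappa_1$, then $v$ is independent of $\lambda$. If $\kappa=\kappa_2$, then $v$ is supported in a fixed set of at most $k/\delta$ positions.*

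*Proof of Theorems 1(a) and 2(c).* For $\beta=1$, these follow from Approach 1 and Theorem 2(a). Let $\beta>1$. By continuity, choose $1<\beta'<\beta$ and $1<C'<C''<C$ so that $\kappa$ is at most the relevant threshold for $(C',\beta')$. Enlarge $\kappa$ to equal that threshold. As in Approach 2, it suffices to achieve ratio $C''$ on a grid of $2^{O(m)}$ preferences.

Let $\Lambda$ be the set of grid points not yet handled. Apply Lemma 1, and then Lemma 2 with parameters $(C',\beta')$. Let $F$ be the event $f_\lambda(v)\le C''\,\mathrm{OPT}(\lambda)$. Then
$$C''\,\mathbb E[\mathrm{OPT}\cdot\mathbf 1_{F^c}]\le C'\,\mathbb E\,\mathrm{OPT}+O(\delta).$$
By (1), this gives $\kappa C''\Pr(F)\ge C''-C'-O(\delta)$. Markov's inequality gives $\Pr(\|v\|_0>\beta k)=O(\delta+k^{-1/2})$.

Fix a small constant $\delta$ and a large $k_0$. With probability at least $\pi=(C''-C')/(2\kappa C'')$, both $F$ and $\|v\|_0\le\beta k$ hold. In the menu case, independence shows that one fixed value of $v$ handles a set of $\nu$-measure at least $\pi$. In the pool case, one set of at most $k/\delta$ positions does so.

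By Lemma 1(ii), this handles a fraction $m^{-O(1)}$ of $\Lambda$. The grid has $2^{O(m)}$ points, so $m^{O(1)}$ repetitions exhaust it. $\square$

### B.1 Proof of Lemma 1

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy. Let $\nu$ maximize
$$\Psi(\nu)=\|\mathbb E_\nu Z\|^2+\frac{\delta^2}{\log m}\,\mathrm{Ent}(\nu)$$
over all distributions on $\Lambda$. The conditional laws $\nu_Y$ of $\lambda$ given $Y$ satisfy $\mathbb E\Psi(\nu_Y)\le\Psi(\nu)$. Hence
$$\mathbb E\|\mathbb E[Z\mid Y]-\mathbb EZ\|^2\le\frac{\delta^2}{\log m}\big(\mathrm{Ent}(\nu)-\mathbb E\,\mathrm{Ent}(\nu_Y)\big).$$
The bracket is the mutual information of $\lambda$ and $Y$, which is at most $\log m$. This proves (i).

Comparison with the uniform distribution gives $\mathrm{Ent}(\nu)\ge\log|\Lambda|-(\kappa+1)\delta^{-2}\log m$. Conditioning on membership in $\Lambda'$ gives
$$\mathrm{Ent}(\nu)\le\log2+\log|\Lambda|-\nu(\Lambda')\log(|\Lambda|/|\Lambda'|).$$
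These two bounds imply (ii). $\square$

### B.2 Proof of Lemma 2

*Proof.* Write $H=H_\lambda$ and
$$\mu=\mathbb Ew,\qquad \xi=w-\mu,\qquad e=\mu-\hat w,\qquad p_i=\Pr(i\in S),\qquad\theta=\frac{C-1}{C}.$$
Then $\|e\|^2+\mathbb E\|\xi\|^2\le\kappa$ and $\sum_ip_i\le k$. Cauchy–Schwarz gives $\mu_i^2\le p_i\mathbb Ew_i^2$, that is,
$$(1-p_i)\mu_i^2\le p_i\,\mathbb E\xi_i^2 .\tag{5}$$

**Decorrelation.** Draw a task $Y$ with $\Pr(Y=j\mid\lambda)=\lambda_j$. For a fixed vector $g$ and a fixed coordinate projection $P$, Lemma 1(i) gives
$$|\mathbb E\langle Hg,P\xi\rangle|=\big|\mathbb E\big\langle PH_Yg,\ \mathbb E[\xi\mid Y]\big\rangle\big|\le\kappa\delta\|g\|.\tag{6}$$
In particular, $\mathbb E\,\mathrm{OPT}=\mathbb E\|e\|_H^2+\mathbb E\|\xi\|_H^2+O(\delta)$.

In both constructions, the coordinates of $v$ will be independent given $\lambda$, with
$$\mathbb E[v\mid\lambda]=\mu+b+\zeta,\qquad\zeta=aP\xi,$$
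for a fixed vector $b$, a fixed $P$ and a fixed $a\in[0,1]$. Put $V_i=\mathbb E\,\mathrm{Var}(v_i\mid\lambda)$ and $L_i=\kappa(b_i^2/\theta+V_i)$. Using (6), the bound $H_{ii}\le\kappa$, and $\|e+b\|_H^2\le C\|e\|_H^2+\kappa\|b\|^2/\theta$, we obtain
$$\mathbb Ef_\lambda(v)\le C\,\mathbb E\|e\|_H^2+\mathbb E\|\zeta\|_H^2+\sum_iL_i+O\big(\delta(1+\|b\|)\big).$$
For the loss bound, it therefore suffices to prove
$$\mathbb E\|\zeta\|_H^2+\sum_iL_i\le C\,\mathbb E\|\xi\|_H^2+O(\delta),\tag{7}$$
since (7) also implies $\|b\|=O(1)$.

**The case $\kappa=\kappa_1$.** Take $a=0$. If $p_i=0$ or $\beta p_i\ge1$, set $v_i=\mu_i$, so that $L_i=0$. Otherwise, independently of $\lambda$, set $v_i=y_i/(\beta p_i)$ with probability $\beta p_i$, and $v_i=0$ with the remaining probability. Then
$$b_i=y_i-\mu_i,\qquad V_i=\frac{y_i^2}{\omega_i},\qquad\omega_i=\frac{\beta p_i}{1-\beta p_i}.$$
Choose $y_i$ by (3), so that $L_i=\kappa\mu_i^2/(\theta+\omega_i)$. By (4),
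$$C\,\frac{1-p_i}{p_i}(\theta+\omega_i)=h(p_i)+1\ge\kappa .$$
With (5), this gives $L_i\le C\,\mathbb E\xi_i^2$. Since $H\succeq I$, (7) follows.

The support size is at most a sum of independent Bernoulli variables, and this sum has mean and variance at most $\beta k$. This gives the size bound.

**The case $\kappa=\kappa_2$: loss.** Put
$$G=s^2-C+1>0,\qquad R=\sqrt{C\kappa},\qquad a=\frac{R}{R+G}.$$
Then $1+\kappa=G+2R$. Let $U=\{i:p_i\ge\delta\}$, so that $|U|\le k/\delta$, and let $P$ project onto $U$.

Outside $U$, set $v_i=0$. There $b_i=-\mu_i$, and (5) gives $\sum_{i\notin U}L_i=O(\delta)$.

For $i\in U$, let $q_i=1$ if $\beta p_i\ge1$, and $q_i=(\beta-1)p_i/(1-p_i)$ otherwise. If $i\in S$, set $v_i=aw_i+y_i$. If $i\notin S$, set $v_i=y_i/q_i$ with probability $q_i$, and $v_i=0$ with the remaining probability. The conditional mean is $aw_i+y_i$, so $b_i=y_i-(1-a)\mu_i$.

If $\beta p_i\ge1$, choose $y_i=(1-a)\mu_i$, so that $L_i=0$. Otherwise
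$$V_i=\frac{y_i^2}{\omega_i},\qquad \omega_i=\frac{(\beta-1)p_i}{(1-p_i)(1-\beta p_i)},\qquad C\,\frac{1-p_i}{p_i}(\theta+\omega_i)=h(p_i)-C+1\ge G .$$
Choosing $y_i$ by (3) and applying (5) gives $L_i\le R^2(1-a)^2\,\mathbb E\xi_i^2/G$.

Now apply (2) with $x=\zeta$ and $y=\xi$. The left side of (7) is at most
$$C\,\mathbb E\|\xi\|_H^2+\Big[(G+2R)a^2-2Ra+\frac{R^2(1-a)^2}{G}\Big]\mathbb E\|P\xi\|^2+O(\delta).$$
The bracket equals $(R(1-a)-Ga)^2/G=0$. This proves (7).

**The case $\kappa=\kappa_2$: size.** Set $q_i=0$ outside $U$. For every $i$, we have $q_i(1-p_i)\le(\beta-1)p_i$. Hence $\|q\|^2\le\sum_iq_i\le\beta k$.

Let $J$ count the positions sampled outside $S$, so that $\|v\|_0\le k+J$. Its conditional mean $Q=\sum_{i\notin S}q_i$ satisfies $\mathbb EQ\le(\beta-1)k$. Its conditional variance is at most $Q$, so $\mathbb E|J-Q|\le\sqrt{\beta k}$.

Finally, let $Y'\in\{-1,1\}$ be the sign of $\langle q,\mathbf 1_S-p\rangle$. Lemma 1(i) gives
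$$\mathbb E|Q-\mathbb EQ|=\mathbb E\big\langle Y'q,\ \mathbb E[\mathbf 1_S-p\mid Y']\big\rangle\le\|q\|\sqrt k\,\delta\le\sqrt\beta\,\delta k .$$
These estimates give the size bound. $\square$

## C Proofs of the Lower Bounds

In all constructions, $\hat w=\mathbf 1_\Omega/\sqrt{n_0}$ for a set $\Omega$ of $n_0$ positions. The *density* of a subset of $\Omega$ is its size divided by $n_0$. For a set $S$ of density $p\in(0,1)$, define the unit vector
$$x_S=\frac{\mathbf 1_S-p\mathbf 1_\Omega}{\sqrt{n_0p(1-p)}}.$$
For a unit vector $u$, let
$$K_u=\kappa I-(\kappa-1)uu^\top,\qquad N_u(g)=\kappa\|g\|^2_{K_u^{-1}}=\|g\|^2+(\kappa-1)\langle u,g\rangle^2 .$$
Call $g$ a *test vector* for $v$ if it vanishes on the support of $v$ and $\langle g,\hat w\rangle=1$. Cauchy–Schwarz then gives
$$\|\hat w-v\|_{K_u}^2\ge\kappa/N_u(g).\tag{8}$$

We use two further lemmas, proved in Sections C.1 and C.2.

**Lemma 3.** *Let $u=x\cos\phi+z\sin\phi$, where $x$ is a unit vector on $\Omega$ and $z=\mathbf 1_B/\sqrt{|B|}$ for a block $B$ disjoint from $\Omega$. Put $t=(\kappa-1)\cos^2\phi$ and $\psi=t/(\kappa-t)$. Suppose that $v$ has at most $\varepsilon|B|$ nonzeros in $B$, where $\varepsilon<1$. Then every test vector $g$ for $v$ that is supported in $\Omega$ satisfies*
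$$\|\hat w-v\|_{K_u}^2\ge\frac{(1-\varepsilon)\kappa}{\|g\|^2+\psi\langle g,x\rangle^2}.$$

**Lemma 4.** *Let $S,D\subseteq\Omega$ have densities $p,d\in(0,1)$, and let $\psi>0$. Assume one of the following: (i) $p\ge1/2$; (ii) $d\ge1/2$; (iii) $d\ge\sqrt2-1$, $2p+d\le1$ and $\psi d\ge1$. Then some $g$ supported in $D$ satisfies $\langle g,\hat w\rangle=1$ and*
$$\|g\|^2+\psi\langle g,x_S\rangle^2\le\frac1d+\frac{\psi p}{1-p}.$$

*Proof of Theorem 2(b).* Take $n_0\ge\beta k/\varepsilon$. Add disjoint blocks $B_1,\dots,B_m$ of size $k$, with normalized indicators $z_j$. Let $H_j=K_{u_j}$, where $u_j=(\hat w+z_j)/\sqrt2$. In the notation of Lemma 3, $\psi=(\kappa-1)/(\kappa+1)$. The $k$-sparse model $-\psi z_j$ has loss $2\kappa/(\kappa+1)$ on task $j$.

Suppose that $v$ has at most $\beta k$ nonzeros, of which at most $\varepsilon k$ lie in $B_j$. The test vector that is constant on the zeros of $v$ in $\Omega$, and vanishes elsewhere, has $\|g\|^2\le1/(1-\varepsilon)$. By Lemma 3, the loss of $v$ on task $j$ is at least $(1-\varepsilon)^2(\kappa+1)/2$.

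Since $\kappa>\kappa_0$ means $(\kappa+1)^2/(4\kappa)>C$, such a $v$ cannot serve task $j$ when $\varepsilon$ is small. Every pool thus has more than $\varepsilon k$ positions in each block. $\square$

**A planted instance.** Fix a rational $p\in(0,1)$, an angle $\phi$ and a small rational $\varepsilon>0$. For large $m$, there is a family $\mathcal A$ of $M=2^{\Theta(m)}$ equal-size subsets of $[m]$ with $|A\cap A'|\le\varepsilon|A|$ for distinct members. To obtain it, form as many disjoint groups of $\lceil2/\varepsilon\rceil$ tasks as possible, and let each member pick one random task per group. A given pair violates the condition with probability $2^{-\Omega(m)}$, so a union bound applies.

Take $n_0\ge M^3$ with $n_0=O(M^3)$, divisible so that all set sizes below are integers. For $A\in\mathcal A$, choose independent uniform sets $S_A\subseteq\Omega$ of density $p$, and write $x_A=x_{S_A}$. There are two variants.

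- *Without private blocks:* take $\phi=0$, $u_A=x_A$ and $k=pn_0$.
- *With private blocks:* add disjoint blocks $B_A$ of size $\varepsilon n_0$ with normalized indicators $z_A$. Take $u_A=x_A\cos\phi+z_A\sin\phi$ and $k=(p+\varepsilon)n_0$.

By symmetry, $\mathbb E\langle x_A,x_{A'}\rangle^2=1/(n_0-1)$ for $A\ne A'$. By Markov's inequality, the Gram matrix of the $u_A$ is within $\varepsilon$ of the identity in Frobenius norm with probability $1-o(1)$. On this event, $\sum_Au_Au_A^\top\preceq(1+\varepsilon)I$, so the matrices
$$H_j=\kappa I-\frac{\kappa-1}{1+\varepsilon}\sum_{A\ni j}u_Au_A^\top$$
lie between $I$ and $\kappa I$.

Let $\lambda_A$ be uniform on $A$. Then
$$H_{\lambda_A}-K_{u_A}=\frac{\kappa-1}{1+\varepsilon}\Big(\varepsilon u_Au_A^\top-\sum_{A'\ne A}\frac{|A\cap A'|}{|A|}u_{A'}u_{A'}^\top\Big)$$
has operator norm at most $\kappa\varepsilon$. Therefore
$$(1-\kappa\varepsilon)K_{u_A}\preceq H_{\lambda_A}\preceq(1+\kappa\varepsilon)K_{u_A}.\tag{9}$$

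To bound the optimum, put $t=(\kappa-1)\cos^2\phi$ and
$$g=\frac{\mathbf 1_{\Omega\setminus S_A}}{(1-p)\sqrt{n_0}}=\hat w-\sqrt{\frac p{1-p}}\,x_A,\qquad\text{so that}\qquad N_{u_A}(g)=\frac{1+tp}{1-p}.$$
Consider $y=\big(g+(\kappa-1)\langle u_A,g\rangle u_A\big)/N_{u_A}(g)$. It is constant on $\Omega\setminus S_A$ and satisfies $\langle g,y\rangle=1$, so it equals $\hat w$ there. It vanishes on the private blocks of all $A'\neq A$. Hence $\hat w-y$ is $k$-sparse. Since $\|y\|^2_{K_{u_A}}=\kappa/N_{u_A}(g)$, we obtain
$$\mathrm{OPT}(\lambda_A)\le(1+\kappa\varepsilon)\,\frac{\kappa(1-p)}{1+tp}.\tag{10}$$

*Proof of Theorem 1(b).* Since $\kappa-1>s^2$, Appendix A gives a rational $p\in(0,1/\beta)$ with $h(p)<\kappa-1$. Equivalently,
$$\frac{(1-\beta p)(1+(\kappa-1)p)}{1-p}>C.\tag{11}$$
Use the instance without private blocks. Let $r=\lfloor cM/\log M\rfloor$ for a small constant $c>0$.

We count the tuples of masks $(T_A)_{A\in\mathcal A}$ that libraries of size $r$ can produce. Smaller libraries are included by adding zero vectors. If $y_A$ is the merged vector, there are a level $\ell_A\ge0$ and an index $i_A$ such that $T_A$ is the union of the core with
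$$\{i:|y_{A,i}|>\ell_A\}\cup\{i\le i_A:|y_{A,i}|=\ell_A\}.$$
The tuple is thus determined by the core, the indices $i_A$, and the signs of the $2Mn_0$ expressions $y_{A,i}\pm\ell_A$. These are quadratic polynomials in $rn_0+rM+M$ variables, namely the library entries, the merging coefficients and the levels.

Warren's theorem [14], in the form given in [15], states that $N$ real polynomials of degree at most $2$ in $L\le N$ variables have at most $(16eN/L)^L$ sign patterns in $\{-,0,+\}^N$. The number of tuples is therefore at most
$$2^{n_0}(n_0+1)^M(32eM)^{3rn_0}=\exp\big(O(cMn_0)\big).$$

Now fix a tuple. By Hoeffding's inequality for sampling without replacement [16], each event
$$\big||T_A\cap S_A|-p|T_A|\big|>\varepsilon n_0$$
has probability at most $2e^{-2\varepsilon^2n_0}$. These $M$ events are independent. For small $c$, a union bound shows that with probability $1-o(1)$, every tuple has an index $A$ for which the event fails. Fix sets $S_A$ with this property and the Gram matrix property above.

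Suppose that a merge library of size at most $r$ exists. Consider its masks for the preferences $\lambda_A$. We may take $|T_A|\le\beta k$: the sparsity budget in the merging rule applies to the mask, that is, to the core together with the retained entries. Choose an index $A$ for which the event fails. The set $D=\Omega\setminus T_A$ has density $d\ge1-\beta p$. The vector $g=\mathbf 1_D/(d\sqrt{n_0})$ is a test vector for every model on $T_A$, with $\|g\|^2=1/d$ and $\langle g,x_A\rangle=O(\varepsilon)$.

By (8), (9) and (10), every such model has ratio at least $1-O(\varepsilon)$ times the left side of (11). This exceeds $C$ for small $\varepsilon$, a contradiction. Every merge library therefore has more than $r=2^{\Omega(m)}$ vectors. $\square$

*Remark on the definition.* The requirement that the mask has at most $\beta k$ positions is part of the definition of a merge library in Section 3, where "any number" of retained entries means any number within this budget. Theorem 1(b) needs it, since an unrestricted mask could be the whole layer. MOSP and all menus satisfy it.

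*Proof of Theorem 2(d).* Choose $\phi$ so that $t=\kappa-\sqrt{C\kappa}$, which lies in $(0,\kappa-1)$. Since $\kappa>\kappa_2$,
$$\psi=\frac{t}{\kappa-t}=\sqrt{\kappa/C}-1>\frac{s}{\sqrt C},\qquad t-C\psi=(\sqrt\kappa-\sqrt C)^2>s^2 .$$
By the equality cases of (4) and continuity, there are rationals $p,d>0$ with $\beta p+d<1$ and
$$t-C\psi>\frac1p\Big(\frac{C(1-p)}d-1\Big),\qquad\text{that is,}\qquad\frac{1+tp}{(1-p)/d+\psi p}>C.\tag{12}$$
If $\beta=1$, we can take $p\ge1/2$. If $\beta>1$, we can take $d\ge d_*$, by choosing $p$ slightly below $(1-d_*)/\beta$.

These choices satisfy a hypothesis of Lemma 4. For $\beta=1$, it is (i). For $\beta\ge C$, we have $d_*\ge1/2$, which gives (ii). For $\beta\ge2$, we have $d_*\ge\sqrt2-1$, $2p+d<1$ and $\psi d_*>\sqrt{\beta-1}\ge1$, which give (iii).

Use the instance with private blocks, with $\varepsilon$ so small that $\beta(p+\varepsilon)+d\le1$. Suppose that a pool has at most $\varepsilon|B_A|$ positions in some block $B_A$. Any model $v$ in the pool with $\|v\|_0\le\beta k$ vanishes on a set $D\subseteq\Omega$ of density $d$. Lemmas 3 and 4, together with (9) and (10), give
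$$\frac{f_{\lambda_A}(v)}{\mathrm{OPT}(\lambda_A)}\ge(1-O(\varepsilon))\,\frac{1+tp}{(1-p)/d+\psi p}.$$
By (12), this exceeds $C$ for small $\varepsilon$, a contradiction.

Every pool therefore has more than $\varepsilon^2n_0\ge\varepsilon^2k$ positions in each of the $M$ blocks, and so has size $2^{\Omega(m)}k$. $\square$

### C.1 Proof of Lemma 3

*Proof.* Let $z'$ be the multiple of the indicator of $\{i\in B:v_i=0\}$ with $\langle z',z\rangle=1$. Then $\|z'\|^2\le1/(1-\varepsilon)$. For every real $\sigma$, the vector $g+\sigma z'$ is a test vector for $v$, and
$$(1-\varepsilon)N_u(g+\sigma z')\le\|g\|^2+\sigma^2+(\kappa-1)\big(\langle g,x\rangle\cos\phi+\sigma\sin\phi\big)^2 .$$
Since $1+(\kappa-1)\sin^2\phi=\kappa-t$, the minimum of the right side over $\sigma$ is $\|g\|^2+\psi\langle g,x\rangle^2$. Now apply (8). $\square$

### C.2 Proof of Lemma 4

*Proof.* Let $\rho=|D\cap S|/|D|$, so that $\rho\le\min\{1,p/d\}$. For real $\sigma$, define
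$$g_i=\frac{1-\sigma(\mathbf 1_S(i)-\rho)}{d\sqrt{n_0}}\quad\text{for }i\in D,$$
and $g_i=0$ elsewhere. Then $\langle g,\hat w\rangle=1$, and
$$\|g\|^2=\frac{1+\sigma^2\rho(1-\rho)}d,\qquad\langle g,x_S\rangle=\frac{\rho-p-\sigma\rho(1-\rho)}{\sqrt{p(1-p)}}.$$
By (3), or directly when $\rho\in\{0,1\}$,
$$\min_\sigma\big[\|g\|^2+\psi\langle g,x_S\rangle^2\big]=\frac1d+\frac{(\rho-p)^2}{p(1-p)/\psi+d\rho(1-\rho)} .$$
The last fraction is at most $\psi p/(1-p)$ provided that
$$\rho-2p\le\frac{\psi dp}{1-p}(1-\rho).\tag{13}$$

In cases (i) and (ii), the left side of (13) is nonpositive.

In case (iii), we have $p<d$. The left side of (13) increases with $\rho$ and the right side decreases, so it suffices to check $\rho=p/d$. Since $\psi d\ge1$, it is enough that $(1-2d)(1-p)\le d-p$, or equivalently $1+2dp\le3d$. This holds because $2p\le1-d$ and $d^2+2d\ge1$. $\square$
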